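\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbf E}
\newcommand{\EV}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cL}{\mathcal L}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inductive quantum learning without a de Finetti theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum learner may process its training set coherently with all of its test instances. Monr\`as, Sent\'is and Wittek proved that, if the $n$ test instances cannot signal to each other, a learner that first measures the training set attains the same risk up to $O(n^{-1/6})$. We give a short, elementary proof of their theorem. The new learner runs the given protocol once on dummy inputs, performs tomography on the result, and keeps the channel nearest to its estimate. The estimate is exactly unbiased, and the formula for the variance of a sum of uncorrelated terms shows that it is almost a channel. No de Finetti theorem, symmetric subspace or entropy inequality is needed. The resulting error is $O(n^{-1/2})$, with a constant that does not depend on the size of the training set.
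\end{abstract}

\maketitle

Most learning algorithms work in two stages: they distill a rule from examples, and then apply it to new data. When the examples are quantum states, it is not obvious that a learner can afford to work in this way. Writing down a rule requires a measurement, and a measurement may destroy information that a joint operation on examples and new data could have used.

Monr\`as, Sent\'is and Wittek~\cite{MSW} showed that the loss vanishes for many test instances, provided that the answer to each instance is unaffected by the other instances. Their theorem has since served to motivate the study of learners that measure first~\cite{Caro}. Its proof rests on the finite quantum de Finetti theorem~\cite{CKMR}. Later results of the same kind rest on entropy inequalities~\cite{BBFS} or on a stronger de Finetti theorem for states~\cite{YBD}.

In this Letter we derive the theorem from the weak law of large numbers. The tool is ordinary linear-inversion tomography, together with a martingale property that Zambrano used to analyze drifting sources~\cite{Zambrano}. The complete proof is in the Supplemental Material below. Apart from elementary linear algebra and probability, it quotes only Choi's description of channels.

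\emph{Classical inductive learning}.
The classical case suggests the construction. Suppose that a protocol receives a training set $a$ and instances $x_1,\dots,x_n$, and that the law of its $i$th label depends only on $a$ and $x_i$. The average risk is then determined by the mean $\bar P(y|a,x)$ of these $n$ conditional laws. A learner who can copy $a$ simply applies $\bar P$ to each instance~\cite{MSW}.

Now imagine that $a$ may be used only once. The learner can still invent $n$ random instances, have the protocol label them, and estimate $\bar P(\cdot|a,\cdot)$ from the resulting table. The estimate is a rule that can be applied to the real instances. This strategy never copies the training set, so it also makes sense for quantum data.

\emph{Quantum learning}.
We use the setting of Ref.~\cite{MSW}. The training set is held in a register $A$, the $i$th test instance in $X_i$, and the answer to it in $Y_i$. A referee compares $Y_i$ with a register $Y'_i$. All registers have finite dimension, denoted by $d_A$, $d_X$, and so on. We write $\A,\X,\Y$ for the spaces of operators, $1{:}n$ for a list of $n$ registers, and ${\neq}\,i$ for all of them but the $i$th.

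\begin{definition}\label{def:ns}
A learning protocol is a quantum channel $\Q:\A\otimes\X_{1:n}\to\Y_{1:n}$. It is \emph{non-signalling} if, for each $i$, the output state of $Y_i$ is determined by the input state of $AX_i$, that is,
\begin{equation}\label{eq:ns}
\tr_{Y_{\neq i}}\circ\Q=\Q^{(i)}\circ\tr_{X_{\neq i}}
\end{equation}
for some map $\Q^{(i)}:\A\otimes\X\to\Y$.
\end{definition}

Each $\Q^{(i)}$ is a channel, as one sees by fixing the states of the other inputs. Since Eq.~\eqref{eq:ns} is an identity between linear maps, it remains true in the presence of reference systems. No permutation symmetry is assumed.

\begin{definition}\label{def:risk}
Let $S$ be an observable on $YY'$, and let $\bar S=\frac1n\sum_iS_{Y_iY'_i}$. For a training state $\rho_A$ and a test state $\rho_{XY'}$, the \emph{expected risk} of $\Q$ is
\[
\E[\Q]=\tr\big[\bar S\,(\Q\otimes\id)(\rho_A\otimes\rho_{XY'}^{\otimes n})\big].
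\]
\end{definition}

By Eq.~\eqref{eq:ns}, the risk of a non-signalling protocol involves only its mean marginal $\bar\Q_1=\frac1n\sum_i\Q^{(i)}$:
\begin{equation}\label{eq:risk}
\E[\Q]=\tr\big[S\,(\bar\Q_1\otimes\id)(\rho_A\otimes\rho_{XY'})\big].
\end{equation}
We can now state the theorem of Ref.~\cite{MSW} in the form that we prove. For an element $M_g$ of a POVM, let $\hat M_g$ denote the functional $\rho\mapsto\tr[M_g\rho]$.

\begin{theorem}[Main result]\label{thm:main}
For every non-signalling protocol $\Q$ there are a finite POVM $\{M_g\}$ on $A$ and channels $\Phi_g:\X\to\Y$ such that the protocol
\begin{equation}\label{eq:Qtilde}
\tilde\Q=\sum_g\hat M_g\otimes\Phi_g^{\otimes n}
\end{equation}
obeys, for all $S$, $\rho_A$ and $\rho_{XY'}$,
\begin{equation}\label{eq:main}
\big|\E[\Q]-\E[\tilde\Q]\big|\le\frac{C\,\|S\|_\infty}{\sqrt n},
\end{equation}
where $C=5d_X^2(d_Xd_Y)^{5/2}$. More generally, the marginal $\tilde\Q_1=\sum_g\hat M_g\otimes\Phi_g$ obeys
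\begin{equation}\label{eq:diamond}
\big\|\big((\bar\Q_1-\tilde\Q_1)\otimes\id\big)(\rho)\big\|_1\le\frac{C}{\sqrt n}
\end{equation}
for every register $Y'$ and every state $\rho$ of $AXY'$.
\end{theorem}

Theorem~1 of Ref.~\cite{MSW} has $\kappa n^{-1/6}+O(n^{-1/3})$ on the right of Eq.~\eqref{eq:main}, where $\kappa$ depends on $d_A,d_X,d_Y$ and absorbs the scale of $S$. That bound follows from ours, even with $\kappa=0$. Equation~\eqref{eq:diamond} is a bound in the diamond norm, and it also covers training sets that are correlated with the test data.

The protocol $\tilde\Q$ works as follows. In the training phase, the learner runs $\Q$ on the training set and on halves of $n$ maximally entangled pairs. It measures each output together with the matching other half, and computes from the outcomes $g$ the linear estimate of a Choi matrix. In the test phase, it applies the channel $\Phi_g$ whose Choi matrix is nearest to this estimate. If the learner could apply the estimate itself, it would reproduce $\bar\Q_1$ exactly (Lemma~\ref{lem:exact}). The only error therefore comes from rounding to a channel, and this error is small (Lemma~\ref{lem:round}).

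\emph{Discussion}.
The proof in Ref.~\cite{MSW} symmetrizes the protocol and applies to its Choi matrix the theorem of Christandl \emph{et al.}~\cite{CKMR}, which in turn needs a symmetric purification and an integral over the symmetric subspace. The maps so obtained need not preserve the trace. They are corrected by means of an operator Chebyshev inequality, a division into good and bad outcomes, a fidelity estimate and a choice of threshold. We keep the idea that a second moment controls trace preservation. The de Finetti theorem is replaced by one more second moment, and the correction by a single formula.

The exponent $1/2$ already appears in two de Finetti theorems for channels. Berta \emph{et al.}~\cite{BBFS}, following Brand\~ao and Harrow~\cite{BH}, combine the chain rule for mutual information, Pinsker's inequality and a bound on the distortion caused by measuring a bipartite system. Their error depends on $d_A$. They also require that $X_i$ cannot signal to the other outputs \emph{jointly}, which is more than Definition~\ref{def:ns} provides. For instance, with a uniformly random bit $r$, the labels $y_1=r$, $y_2=r\oplus x_3$, $y_3=0$ satisfy Definition~\ref{def:ns}, although $y_1$ and $y_2$ together reveal $x_3$. Ye, Bergh and Datta~\cite{YBD} need no such requirement. Their theorem is stated for permutation-covariant channels without a training register, and builds on an operator-inequality form of the de Finetti theorem for states. Both works also approximate marginals on several sites. We do not, because the risk does not involve them.

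The ingredients of our argument are known. Diaconis and Freedman used the empirical distribution as the mixing variable in the classical finite de Finetti theorem~\cite{DF}. Informationally complete measurements underlie the quantum theorems of Refs.~\cite{CFS,FSS,KR}, and Pl\'avala has recently used tomography to show that a constrained de Finetti hierarchy is complete~\cite{Plavala}. Measuring the input of a channel by measuring its many outputs is familiar from Refs.~\cite{CD,BPH}. Linear inversion followed by rounding is projected least-squares tomography~\cite{GKKT,SKKG}.

Closest in technique is the work of Zambrano~\cite{Zambrano}, who showed by a martingale argument that the linear estimate stays near the average of the conditional states, even for a source with quantum memory. The first step in the proof of Lemma~\ref{lem:round} is the second-moment version of that observation. His result for processes assumes that, given the past, each round implements a channel. This fails at the third site of the example above, which is why two further steps are needed. What we add is the observation that these facts about tomography, joined to the exact identity of Lemma~\ref{lem:exact}, suffice to prove Theorem~\ref{thm:main}.

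\emph{Outlook}.
The reduction calls $\Q$ once, as a black box. The channels $\Phi_g$ depend only on $n$, $d_X$ and $d_Y$, so one list of hypotheses serves every protocol and every training set. This may be useful for transferring risk bounds from learners that measure first to general non-signalling ones. We have chosen the measurement for brevity, and we do not claim that the constant or the exponent is optimal. Indeed, for $d_X=1$ and fixed $d_A$, Ref.~\cite{CKMR} gives an error of order $1/n$.

\clearpage
\onecolumngrid
\appendix

\section{Supplemental material: Proof of the main result}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. Let $R$ be a copy of $X$, let $u=\openone_R/d_X$, and let $\Omega$ be the projector onto $\ket\Omega=d_X^{-1/2}\sum_j\ket{j}_X\ket{j}_R$. Put $B=YR$ and $d=d_Xd_Y$.

Choi's theorem~\cite{Choi} says that $J(\cL)=(\cL\otimes\id)(\Omega)$ is a linear bijection from linear maps $\cL:\X\to\Y$ to operators on $B$, and that $\cL$ is a channel exactly when $J(\cL)$ lies in the compact set
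\[
\mathcal C=\{\phi\ge0:\ \tr_Y\phi=u\}.
\]
For every linear map $\cL$ and every state $\rho$ of $XY'$ we have
\begin{equation}\label{eq:choi}
\|(\cL\otimes\id)(\rho)\|_1\le d_X\|J(\cL)\|_1 .
\end{equation}
Indeed, a pure state can be written as $(\openone\otimes K)\ket\Omega$ with $\|K\|_\infty^2\le\|K\|_2^2=d_X$, and its image is $(\openone\otimes K)J(\cL)(\openone\otimes K)^\dagger$. Mixed states follow by convexity.

\medskip
\emph{The construction}.
Take a Hilbert--Schmidt orthonormal basis $H_1,\dots,H_{d^2}$ of Hermitian operators on $B$. For $z=(k,\pm)$ set
\[
P_z=\frac{\openone\pm H_k}{2d^2},\qquad D_z=\pm d^2H_k .
\]
The $P_z$ form a POVM, because $\|H_k\|_\infty\le1$. Moreover $\|D_z\|_2=d^2$, and every operator $\xi$ on $B$ satisfies
\begin{equation}\label{eq:inversion}
\sum_z\tr[P_z\xi]\,D_z=\sum_k\tr[H_k\xi]\,H_k=\xi .
\end{equation}
For a string of outcomes $g=(g_1,\dots,g_n)$, define
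\[
P_g=P_{g_1}\otimes\dots\otimes P_{g_n},\qquad L_g=\frac1n\sum_{i=1}^nD_{g_i},
\]
and let $\phi_g$ be a point of $\mathcal C$ nearest to $L_g$ in trace norm. Let $\cL_g=J^{-1}(L_g)$ and $\Phi_g=J^{-1}(\phi_g)$, so that $\Phi_g$ is a channel. Finally, define a channel $\Lambda:\A\to\B_{1:n}$ and operators $M_g$ on $A$ by
\[
\Lambda(\rho_A)=(\Q\otimes\id_{R_{1:n}})(\rho_A\otimes\Omega^{\otimes n}),\qquad M_g=\Lambda^*(P_g).
\]
The adjoint $\Lambda^*$ is positive and unital, so $\{M_g\}$ is a POVM. Nothing in the construction depends on $S$ or on the input states.

The first lemma is where the non-signalling condition enters.

\begin{lemma}[Exact decomposition]\label{lem:exact}
If $\Q$ is non-signalling, then $\bar\Q_1=\sum_g\hat M_g\otimes\cL_g$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Fix a state $\rho_A$, and draw $g$ with probability $\tr[M_g\rho_A]=\tr[P_g\Lambda(\rho_A)]$. By Eq.~\eqref{eq:inversion}, the mean of $D_{g_i}$ is the marginal of $\Lambda(\rho_A)$ on $B_i$. By Eq.~\eqref{eq:ns}, this marginal is $J\big(\Q^{(i)}(\rho_A\otimes\cdot)\big)$. Averaging over $i$ and applying $J^{-1}$ gives
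\[
\sum_g\tr[M_g\rho_A]\,\cL_g=\bar\Q_1(\rho_A\otimes\cdot).
\]
The claim follows because product states span $\A\otimes\X$.
\end{proof}

The second lemma, proved in the next section, bounds the rounding error. It makes no reference to the protocol.

\begin{lemma}[Rounding]\label{lem:round}
Let $\omega$ be any state of $B_{1:n}$ with $\tr_{Y_{1:n}}\omega=u^{\otimes n}$. Then
\[
\sum_g\tr[P_g\omega]\,\|L_g-\phi_g\|_1\le\frac{5d_X\,d^{5/2}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be a state of $AXY'$ with marginal $\rho_A$, and let $\omega=\Lambda(\rho_A)$. Since $\Q$ preserves the trace, $\tr_{Y_{1:n}}\omega=u^{\otimes n}$. Measuring $\{M_g\}$ on $\rho$ gives the outcome $g$ with probability $p_g=\tr[P_g\omega]$, and leaves $XY'$ in some state $\rho_g$. Lemma~\ref{lem:exact}, Eq.~\eqref{eq:choi} and Lemma~\ref{lem:round} give, in this order,
\[
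\big\|\big((\bar\Q_1-\tilde\Q_1)\otimes\id\big)(\rho)\big\|_1
=\Big\|\sum_gp_g\big((\cL_g-\Phi_g)\otimes\id\big)(\rho_g)\Big\|_1
\le d_X\sum_gp_g\|L_g-\phi_g\|_1
\le\frac{C}{\sqrt n}.
\]
This is Eq.~\eqref{eq:diamond}. Because each $\Phi_g$ is a channel, $\tilde\Q$ is a non-signalling protocol whose marginals all equal $\tilde\Q_1$. Thus Eq.~\eqref{eq:risk} applies to both protocols, and the choice $\rho=\rho_A\otimes\rho_{XY'}$ gives Eq.~\eqref{eq:main}.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}

We use the following form of the law of large numbers twice. Let $Z_1,\dots,Z_n$ be random Hermitian $m\times m$ matrices with $\EV\,\tr[Z_iZ_j]=0$ for $i\ne j$ and $\EV\|Z_i\|_2^2\le v$. Then $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lln}
\EV\Big\|\frac1n\sum_iZ_i\Big\|_1\le\Big(\frac{m}{n^2}\sum_{i,j}\EV\,\tr[Z_iZ_j]\Big)^{1/2}\le\sqrt{\frac{mv}{n}} .
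\end{equation}
From now on, $\EV$ is the mean over $g$ drawn with probability $\tr[P_g\omega]$.

\medskip
\emph{Step 1: $L_g$ is close to a state}.
Measure the sites in order, and let $\sigma_i$ be the state of $B_i$ conditioned on $g_1,\dots,g_{i-1}$. Given these outcomes, $g_i=z$ has probability $\tr[P_z\sigma_i]$, so $D_{g_i}$ has conditional mean $\sigma_i$ by Eq.~\eqref{eq:inversion}. Thus $Z_i=D_{g_i}-\sigma_i$ is a function of $g_1,\dots,g_i$ with mean zero given $g_1,\dots,g_{i-1}$. It follows that $\EV\,\tr[Z_iZ_j]=0$ for $i\neq j$, and that $\EV\|Z_i\|_2^2\le\EV\|D_{g_i}\|_2^2=d^4$. By Eq.~\eqref{eq:lln} with $m=d$, the random state $\sigma=\frac1n\sum_i\sigma_i$ satisfies
\begin{equation}\label{eq:alpha}
\EV\,\alpha\le\frac{d^{5/2}}{\sqrt n},\qquad\text{where }\alpha=\|L_g-\sigma\|_1 .
\end{equation}

\emph{Step 2: $\tr_YL_g$ is close to $u$}.
Applying Eq.~\eqref{eq:inversion} to one site, and to two sites $i\neq j$, gives $\EV D_{g_i}=\omega_{B_i}$ and $\EV[D_{g_i}\otimes D_{g_j}]=\omega_{B_iB_j}$. By the hypothesis on $\omega$, the matrices $T_i=\tr_YD_{g_i}$ therefore satisfy $\EV T_i=u$ and $\EV[T_i\otimes T_j]=u\otimes u$. In other words, the entries of $T_i$ are uncorrelated with those of $T_j$, and so $\EV\,\tr[(T_i-u)(T_j-u)]=0$. Also $\EV\|T_i-u\|_2^2\le\EV\|T_i\|_2^2\le d_Yd^4$, because $T_i$ is the sum of the $d_Y$ diagonal blocks of $D_{g_i}$. By Eq.~\eqref{eq:lln} with $m=d_X$,
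\begin{equation}\label{eq:beta}
\EV\,\beta\le\frac{d^{5/2}}{\sqrt n},\qquad\text{where }\beta=\|\tr_YL_g-u\|_1 .
\end{equation}

\emph{Step 3: $L_g$ is close to $\mathcal C$}.
Put $t=d_X(\alpha+\beta)$. Since $\|\tr_Y\sigma-u\|_1\le\alpha+\beta$, we have $\tr_Y\sigma\le(1+t)u$. Define
\[
N=\frac{\openone_Y}{d_Y}\otimes\big((1+t)u-\tr_Y\sigma\big),\qquad\phi=\frac{\sigma+N}{1+t}.
\]
Then $N\ge0$, $\tr N=t$ and $\tr_Y\phi=u$. Hence $\phi\in\mathcal C$ and $\|\phi-\sigma\|_1=\|N-t\sigma\|_1/(1+t)\le2t$. The point $\phi$ depends on $\omega$, but it serves only for comparison: $\phi_g$ is a nearest point of $\mathcal C$, so
\[
\|L_g-\phi_g\|_1\le\|L_g-\phi\|_1\le\alpha+2d_X(\alpha+\beta).
\]
By Eqs.~\eqref{eq:alpha} and~\eqref{eq:beta}, the mean of the right-hand side is at most $(1+4d_X)\,d^{5/2}/\sqrt n\le5d_X\,d^{5/2}/\sqrt n$. \qed

\end{document}
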